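\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ra}{\rightarrow}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Exactly How Much Better Are Multiple Random Oracles?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arpe and Mossel proved that under at least one of any $t$ biased product distributions, a non-constant Boolean function of degree $d$ has a nonzero Fourier coefficient on one of the levels $1,\ldots,\lceil d/t\rceil$. This lets them learn $k$-juntas from $t$ oracles in time about $n^{k/t}$. We study how far their bound can be improved. For all $d\geq t$, we construct functions for which level $\lfloor d/t\rfloor$ is needed. We prove that this is the exact answer once $d\geq c_0t^4$, and that the statistical query complexity of learning is then $\Theta(n^{\lfloor d/t\rfloor})$. In contrast, the ceiling is needed for $t=d-1$ and every large even $d$. For juntas, the bound is not sharp: the optimal exponent is asymptotically between $0.75\,k/t$ and $0.944\,k/t$. Our techniques include a Boolean version of the doubling formula for Chebyshev polynomials and a construction of totally positive algebraic integers of small trace that satisfy prescribed congruences.
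\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}

For $r\in(-1,1)$, let $\mu_r$ be the product distribution on $\{-1,1\}^n$ in which every variable has mean $r$. In the model of Arpe and Mossel~\cite{AM08}, a learner is given a set $R$ of $t$ biases and may draw examples $(x,f(x))$ with $x\sim\mu_r$ for each $r\in R$. Their algorithm searches for a nonempty set $S$ whose $r$-biased Fourier coefficient $\hat f(S,r)$ is nonzero, because such a set consists of relevant variables. The exponent of $n$ in the cost of this search is the {\em level}
\[\lev(f,R)=\min\bigl\{|S| \bigm| S\neq\emptyset\text{ and }\hat f(S,r)\neq0\text{ for some }r\in R\bigr\}\;.\]
Let $L(d,t)$ be the maximum of $\lev(f,R)$ over all sets $R$ of $t$ biases and all non-constant Boolean functions $f$ of real degree at most $d$. Let $J(k,t)$ be the same maximum over non-constant {\em $k$-juntas}, i.e., functions with at most $k$ relevant variables. A $k$-junta has degree at most $k$, so $J(k,t)\leq L(k,t)$. The structural theorem behind the algorithm~\cite[Theorem~1]{AM08} says that
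\begin{equation}\label{eqn:AM}
L(d,t)\leq\lceil d/t\rceil\;.
\end{equation}
In particular, a function of degree $d$ has at most $d-1$ {\em critical biases}, at which all of its first-level coefficients vanish.

The proof of~(\ref{eqn:AM}) counts the roots of the derivative of the polynomial $r\mapsto\E_r[f]$. It uses the assumption that $f$ is Boolean only to see that this derivative is not identically zero. One might therefore expect a lot of room for improvement. For~(\ref{eqn:AM}) to be tight, essentially all complex roots must lie in $(-1,1)$, and they must be spread evenly over $t$ different points. Parity does this for $t=1$, but it is not clear that Boolean functions can do so for large $t$.

We show that they can. However, they need substantially more variables than their degree, so the answers for degree and for junta size are different.

\subsection{Our Results}

Call $f$ {\em balanced} at $r$ if $\E_r[f]=0$. A Boolean function of degree $t$ is balanced at no more than $t$ biases. Our first result is an explicit function that attains this number.

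\begin{theorem}\label{thm:floor}
For every $t\geq1$, there is a Boolean function of degree $t$ on $\lfloor 3t/2\rfloor$ variables that is balanced at $t$ different biases. These biases lie in $(-1/\sqrt2,1/\sqrt2)$ and have pairwise distance at least $1/(6t^2)$. Consequently, $L(d,t)\geq\lfloor d/t\rfloor$ for all $d\geq t$.
\end{theorem}

Thus (\ref{eqn:AM}) is an equality whenever $t$ divides $d$, and it is never off by more than one. The next two theorems show that the last unit can go either way.

\begin{theorem}\label{thm:exact}
There is an absolute constant $c_0$ such that $L(d,t)=\lfloor d/t\rfloor$ whenever $d\geq c_0t^4$.
\end{theorem}

\begin{theorem}\label{thm:critical}
For every sufficiently large even $d$, there is a Boolean function of degree $d$ on $3d/2$ variables that has $d-1$ critical biases. In particular, $L(d,d-1)=2$.
\end{theorem}

So a learner that inspects only first-level coefficients can need all $d$ oracles. For $k$-juntas, on the other hand, a constant fraction of the $k$ oracles used in~\cite{AM08} can be saved.

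\begin{theorem}\label{thm:juntas}
For all $k,t\geq1$,
\[\left\lfloor\frac{k}{4\lceil t/3\rceil}\right\rfloor\;\leq\;J(k,t)\;\leq\;1+\frac{0.944\,(k-1)}{t-0.08}\;.\]
In particular, a non-constant $k$-junta has fewer than $0.944\,k$ critical biases, and $J(k,t)\leq 1+0.984\,k/t$ for every $t\geq2$.
\end{theorem}

These bounds carry over to arbitrary statistical query (SQ) algorithms. The model is recalled in Section~\ref{ssec:learning}.

\begin{theorem}\label{thm:sq}
Fix $d\geq t\geq 1$, and let $n\ra\infty$.
\begin{enumerate}
\item[(a)] For every set of $t$ biases, there is a tolerance $\tau>0$, independent of $n$, with which Boolean functions of degree at most $d$ are exactly learnable from $O(n^{L(d,t)})$ statistical queries.
\item[(b)] For the biases of Theorem~\ref{thm:floor}, every SQ learner for this class with tolerance $\tau$ needs $\Omega(\tau^2n^{\lfloor d/t\rfloor})$ queries.
\end{enumerate}
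For $k$-juntas with $k\geq4\lceil t/3\rceil$, (a) holds with exponent $J(k,t)$, and (b) holds with exponent $\lfloor k/(4\lceil t/3\rceil)\rfloor$ for a suitable set of $t$ biases.
\end{theorem}

For $d\geq c_0t^4$, the SQ complexity of learning degree-$d$ functions from a worst-case set of $t$ oracles is therefore $\Theta(n^{\lfloor d/t\rfloor})$ at every sufficiently small constant tolerance. We do not determine the optimal constant for juntas.

\subsection{Our Methods}

Multiplying functions of disjoint sets of variables multiplies their expectations. Squaring a function in this way creates double roots, which we then split. If $g$ is constant on a set $B$, then
\[g(x)g(x')-2\cdot\ind_B(x)\ind_B(x')\]
is again Boolean, and it is constant on $B\times B$. The ratio $y=\E_r[g]/\mu_r(B)$ is replaced by $y^2-2$. Iterating this map produces Chebyshev polynomials, whose roots are real and simple. A suitable starting function on three variables gives Theorem~\ref{thm:floor}, and one on four variables gives the lower bound in Theorem~\ref{thm:juntas}.

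For Theorem~\ref{thm:critical}, it is not enough that the {\em sum} of the first-level coefficients vanishes, so we look for a function that is invariant under cyclic shifts. This leads to a question in number theory. We need a monic integer polynomial of degree $m$ whose roots are distinct and positive with mean $2$, and whose coefficients are prescribed modulo $6m$. The number $2$ is the classical barrier in the Schur--Siegel--Smyth trace problem. We start from a real polynomial whose roots have mean $29/15<2$, and we spend the difference on a few large roots that make the polynomial stable under rounding.

Both upper bounds use that $\Pr[f=1]$ is an {\em integer} polynomial in $p=(1+r)/2$. For Theorem~\ref{thm:exact}, we show that a counterexample would have a derivative divisible by almost all primes in a short interval, which violates Markov's inequality. For Theorem~\ref{thm:juntas}, we estimate a weighted Mahler measure in two ways.

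\subsection{Related Work}

The Fourier approach to juntas is analyzed by Mossel, O'Donnell, and Servedio~\cite{MOS04}. Independently of~\cite{AM08}, Hellerstein et al.~\cite{HRBRP09} used several product distributions to find relevant variables. Randomly perturbing each coordinate's bias also makes juntas easy~\cite{KST09,CMM25}. Valiant~\cite{Val15} learns juntas under the uniform distribution in time about $n^{0.6k}$ by methods outside the SQ model, and Vardi~\cite{Var26} derives distribution-free hardness from LWE. We know of no published work that determines or improves the leading constant in~(\ref{eqn:AM}) for general $t$.

For $R=\{0\}$, having level greater than $s$ is correlation immunity of order $s$~\cite{Sie84}, and raising this order by taking products of balanced functions is standard. Our starting function on three variables is the one used by Nisan and Szegedy~\cite{NS94} to separate degree from sensitivity. Kushilevitz's function (see~\cite{NW95}) has degree three and two critical biases, so it is a small example of the phenomenon in Theorem~\ref{thm:critical}.

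Smith~\cite{Smi24} proved that infinitely many totally positive algebraic integers have mean conjugate below $1.8984$. Our Lemma~\ref{lem:trace} needs a weaker trace bound, but it needs every large degree and a growing modulus. We prove it directly, using Robinson's technique of rounding Chebyshev polynomials of a Laurent polynomial~\cite{Rob64}. Multiplying by an extra factor to survive the rounding is also a step in~\cite{Smi24}. Primes in short intervals were applied to Boolean degree by von zur Gathen and Roche~\cite{GR97}. Our Mahler measure argument follows the tradition of Smyth's auxiliary functions~\cite{Smy84} and of counting real zeros by Jensen's formula~\cite{BEK99}. The SQ lower bound uses the orthogonality argument of Blum et al.~\cite{BFJ94}.

\subsection{Organization of this Paper}

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:doubling}, \ref{sec:exact}, \ref{sec:critical}, and~\ref{sec:juntas} prove Theorems~\ref{thm:floor}, \ref{thm:exact}, \ref{thm:critical}, and~\ref{thm:juntas}, respectively. Section~\ref{sec:further} contains the proof of Theorem~\ref{thm:sq} and open problems.

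\section{Preliminaries}\label{sec:prelim}

\subsection{General Notation and Fourier Coefficients}

We write $[n]=\{1,\ldots,n\}$. A Boolean function $f:\{-1,1\}^n\ra\{-1,1\}$ is identified with its multilinear polynomial, so that $\E_r[f]=f(r,\ldots,r)$. With $\sigma=\sqrt{1-r^2}$, the $r$-biased Fourier coefficients are
\begin{equation}\label{eqn:fourier}
\hat f(S,r)=\E_r\Bigl[f\cdot\prod_{i\in S}\frac{x_i-r}{\sigma}\Bigr]=\sigma^{|S|}\,(\partial_Sf)(r,\ldots,r)\;.
\end{equation}
Here $\partial_S$ differentiates once in each variable of $S$. The second equality is~\cite[Proposition~1]{AM08}, and it can be checked on monomials.

Let $F(p_1,\ldots,p_n)$ be the probability that $f(x)=1$ when the $x_i$ are independent with $\Pr[x_i=1]=p_i$. This is a multilinear polynomial with integer coefficients and degree at most $\deg(f)$. Put
\[\Phi(p)=F(p,\ldots,p)\qquad\text{and}\qquad Q_i(p)=(\partial_iF)(p,\ldots,p)\;,\]
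so that $\Phi'=\sum_iQ_i$. The following is the root-counting argument of~\cite{AM08}, stated for each $Q_i$.

\begin{lemma}\label{lem:roots}
Let $f$ be non-constant and $\lev(f,R)>s$. Then $\Phi'\neq0$. Moreover, $\Phi'$ and all $Q_i$ are divisible by $(p-(1+r)/2)^s$ for every $r\in R$.
\end{lemma}
\begin{proof}
We have $\Phi(0)\in\{0,1\}$ and $0<\Phi(1/2)<1$, so $\Phi'\neq0$. The $j$-th derivative of $Q_i$ is $j!$ times the sum of $(\partial_SF)(p,\ldots,p)$ over all $S\ni i$ of size $j+1$. By~(\ref{eqn:fourier}), each summand vanishes at $p=(1+r)/2$ if $j<s$.
\end{proof}

\begin{lemma}\label{lem:product}
Let $g$ be balanced at all $r\in R$, and let $f$ be the product of $s\geq1$ copies of $g$ on disjoint blocks of variables. Then $f$ is non-constant and $\lev(f,R)\geq s$.
\end{lemma}
\begin{proof}
The coefficient $\hat f(S,r)$ is a product of one coefficient of $g$ per block. If $|S|<s$, then $S$ misses a block, and the corresponding factor is $\E_r[g]=0$. The case $S=\emptyset$ shows that $f$ is balanced, hence non-constant.
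\end{proof}

\subsection{Learning Theory}\label{ssec:learning}

A {\em statistical query}~\cite{Kea98} consists of a bias $r\in R$ and a function $\psi:\{-1,1\}^n\times\{-1,1\}\ra[-1,1]$. It is answered by an arbitrary number within $\tau$ of $\E_r[\psi(x,f(x))]$, where $\tau$ is the {\em tolerance}. Queries may be adaptive. An {\em SQ learner} has to output, with probability at least $2/3$, a Boolean hypothesis with error at most $1/4$ under each $\mu_r$, $r\in R$. It learns {\em exactly} if it outputs $f$.

\subsection{Polynomials and Primes}

For $m\geq1$, let $C_m$ be the monic Chebyshev polynomial of degree $m$, defined by $C_m(2\cos\theta)=2\cos m\theta$. It has the parity of $m$ and satisfies $C_{2m}=C_m^2-2$. Its roots are the numbers $2\cos((2i-1)\pi/(2m))$, $i\in[m]$. Hence, for different powers of two $m$, the polynomials $C_m$ have disjoint sets of roots. We also put $C_0=1$. Then $|C_m|\leq2$ on $[-2,2]$, and $1=C_0\leq C_1\leq C_2\leq\ldots$ on $[2,\infty)$.

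\begin{fact}[Markov, Chebyshev; see~\cite{BE95}]\label{fct:markov}
Let $Q$ be a real polynomial of degree at most $d$ with $|Q|\leq1$ on $[0,1]$. Then $|Q'|\leq2d^2$ on $[0,1]$, and the leading coefficient of $Q$ has absolute value at most $4^d$.
\end{fact}

\begin{fact}[Ingham~\cite{Ing37}]\label{fct:primes}
For all sufficiently large $x$ and all $h\in[x^{2/3},x]$, the sum of $\ln\ell$ over the primes $\ell\in(x,x+h]$ is at least $h/2$.
\end{fact}

\section{Balancing One Function at Many Biases}\label{sec:doubling}

In this section, we describe the doubling construction and prove Theorem~\ref{thm:floor}.

\begin{lemma}\label{lem:doubling}
Let $g:\{-1,1\}^k\ra\{-1,1\}$ be constant on a nonempty set $B$, and suppose that $g$ and the indicator $\ind_B$ have degree at most $d$. Let $y(r)=\E_r[g]/\mu_r(B)$. For every $N\geq1$, there is a Boolean function $g_N$ on $kN$ variables, of degree at most $dN$, such that
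\[\E_r[g_N]=\mu_r(B)^N\prod_mC_m(y(r))\;,\]
where $m$ ranges over the powers of two in the binary expansion of $N$.
\end{lemma}
\begin{proof}
We first treat powers of two, maintaining in addition that $g_m$ is constant on $B^m$. Let $g_1=g$ and
\[g_{2m}(x,x')=g_m(x)g_m(x')-2\cdot\ind_{B^m}(x)\ind_{B^m}(x')\;.\]
On $B^{2m}$, the first term is $1$, so $g_{2m}=-1$ there. Elsewhere the second term is zero. Thus $g_{2m}$ is Boolean, its degree is at most $2dm$, and
\[\E_r[g_{2m}]=\mu_r(B)^{2m}\bigl(C_m(y(r))^2-2\bigr)=\mu_r(B)^{2m}C_{2m}(y(r))\;.\]
For general $N$, multiply the corresponding functions $g_m$ on disjoint sets of variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Consider
\begin{equation}\label{eqn:seed}
g(x_1,x_2,x_3)=\tfrac12(x_1x_2+x_1x_3+x_2x_3-1)\;,
\end{equation}
which is $1$ if the three inputs are equal and $-1$ otherwise. It is constant on $B=\{x\mid x_1=1,\ x_2=-1\}$, and both $g$ and $\ind_B$ have degree $2$. We have $\E_r[g]=(3r^2-1)/2$ and $\mu_r(B)=(1-r^2)/4$, so $y(r)=4r^2/(1-r^2)-2$. Parametrize the interval $(-1/\sqrt2,1/\sqrt2)$ by
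\[r=\frac{\cos\phi}{\sqrt{1+\cos^2\phi}}\;,\qquad 0<\phi<\pi\;.\]
Then $y(r)=2\cos2\phi$ and $C_m(y(r))=2\cos2m\phi$. The latter vanishes at the $2m$ angles $(2i-1)\pi/(4m)$, $i\in[2m]$. For different powers of two $m$, these angles are different, and none of them is $\pi/2$.

Take $g_N$ with $N=\lfloor t/2\rfloor$, where $g_0=1$. If $t$ is odd, multiply it by a new variable, which adds the zero $\phi=\pi/2$. The resulting function has $\lfloor3t/2\rfloor$ variables and degree at most $t$, and it is balanced at $t$ different biases. Its expectation is a nonzero polynomial in $r$, so its degree is exactly $t$.

All the angles are multiples of $\pi/(2M)$, where $M$ is the largest power of two with $M\leq t$. Their cosines thus differ by at least $2\sin^2(\pi/(4M))\geq1/(2t^2)$. The derivative of $c\mapsto c/\sqrt{1+c^2}$ is at least $2^{-3/2}$ on $[-1,1]$, which gives the claimed separation. Finally, apply Lemma~\ref{lem:product} with $s=\lfloor d/t\rfloor$.
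\end{proof}

\section{Rounding Down When the Degree Is Large}\label{sec:exact}

The proof of Theorem~\ref{thm:exact} rests on the fact that few polynomials are derivatives in positive characteristic.

\begin{lemma}\label{lem:modl}
Let $s\geq1$ and $t\geq2$. Let $\Phi,P,A\in\Z[p]$ satisfy $\Phi'=P^sA$, $\deg P=t$, and $\deg\Phi<(s+1)t$. Let $\ell\in(s,s+s/t]$ be a prime that divides neither the leading coefficient nor the discriminant of $P$. Then $\ell$ divides all coefficients of $A$.
\end{lemma}
\begin{proof}
Note that $\deg A\leq t-2$. Let $j=\ell-s$, so that $1\leq j$ and $tj\leq s<\ell$. We work over the algebraic closure of $\mathbb F_\ell$, where $P$ has $t$ different roots $\pi_1,\ldots,\pi_t$. Since $\deg\Phi<\ell t$, there is a partial fraction expansion
\[\frac{\Phi}{P^\ell}=\sum_{i=1}^t\sum_{m=1}^{\ell}\frac{c_{im}}{(p-\pi_i)^m}\;.\]
The derivative of $P^\ell$ is zero, so the left-hand side has derivative $A/P^j$, whose poles have order at most $j$. It follows that $c_{im}=0$ for $j\leq m<\ell$. The terms with $m=\ell$ have derivative zero. Hence $A/P^j=\psi'$, where $\psi$ is the sum of the terms with $m<j$.

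Suppose that $\psi\neq0$. Since $\psi$ vanishes at infinity and $P^{j-1}\psi$ is a polynomial, the expansion of $\psi$ at infinity begins with a nonzero term $cp^{-\nu}$, where $1\leq\nu\leq t(j-1)<\ell$. Then $\nu c\neq0$, so $\psi'$ vanishes at infinity to order exactly $\nu+1\leq tj-t+1$. But $A/P^j$ vanishes there to order at least $tj-t+2$. This contradiction shows that $\psi=0$, and hence $A=0$ modulo $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $c_0$ be a large integer and $s=\lfloor d/t\rfloor\geq c_0t^3$. By Theorem~\ref{thm:floor}, it remains to exclude a non-constant $f$ of degree at most $d$ with $\lev(f,R)>s$ and $|R|=t$.

For such an $f$, Lemma~\ref{lem:roots} gives $t$ different roots $p_1,\ldots,p_t\in(0,1)$ of $\Phi'\neq0$, each of multiplicity at least $s$. Since $\deg\Phi'\leq d-1\leq st+t-2$, we have $t\geq2$, and every other root has multiplicity at most $t-2<s$. So the set $\{p_1,\ldots,p_t\}$ is closed under algebraic conjugation. Choose $a\geq1$ such that $P=a\prod_i(p-p_i)$ is a primitive integer polynomial. By Gauss's lemma, $\Phi'=P^sA$ for a nonzero $A\in\Z[p]$ of degree at most $t-2$.

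We bound $P$ and $A$ using Fact~\ref{fct:markov}, which applies since $0\leq\Phi\leq1$ on $[0,1]$. Comparing leading coefficients gives $a^s\leq d\,4^d\leq8^d$. As $d\leq2st$, we get $a\leq64^t$. The roots of $P$ lie in $(0,1)$, so
\[1\leq|a\cdot\disc P|\leq a^{2t-1}\leq e^{9t^2}\;.\]
Next, let $A_\nu p^\nu$ be the lowest nonzero term of $A$. Since $P(0)$ is a nonzero integer, applying Markov's inequality $\nu+1\leq t$ times gives
\[|A_\nu|\leq|P(0)^sA_\nu|=|\Phi^{(\nu+1)}(0)|/\nu!\leq(2d^2)^t\leq(8s^4)^t\;.\]

By Lemma~\ref{lem:modl}, every prime in $(s,s+s/t]$ divides the nonzero integer $a\cdot\disc P\cdot A_\nu$. Since $s/t\geq s^{2/3}$, Fact~\ref{fct:primes} yields
\[\frac{s}{2t}\leq9t^2+t\ln(8s^4)\leq\frac{9}{c_0}\cdot\frac st+s^{1/3}\ln(8s^4)\;.\]
The last term is $o(s^{2/3})$, so this inequality fails if $c_0$ is large enough.
\end{proof}

\section{Functions with the Maximum Number of Critical Biases}\label{sec:critical}

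We prove Theorem~\ref{thm:critical} in two steps. We first construct an integer polynomial, and then we turn it into a Boolean function with cyclic symmetry.

\begin{lemma}\label{lem:trace}
For every sufficiently large $m$, there is a monic $H\in\Z[z]$ of degree $m$ that has $m$ different positive roots with sum $2m$ and satisfies $H(z)\equiv(z-2)^m\pmod{6m}$ coefficientwise.
\end{lemma}
\begin{proof}
Write $m=3N+w$ with $w\in\{5,6,7\}$. Let
\[Y(z)=z^2-5.8z+6.7-\frac1z\qquad\text{and}\qquad W(z)=\prod_{i=1}^w(z-i\lambda)\;,\]
where $\lambda$ is defined by $5.8N+\lambda w(w+1)/2=2m$. Since $5.8<6$, we have $\lambda>0$ and $\lambda=\Theta(m)$. The Laurent polynomial $G=W\cdot C_N(Y)$ has all its exponents in $[-N,2N+w]$. Its two highest terms are $z^{2N+w}-2mz^{2N+w-1}$, and these agree with those of $z^{-N}(z-2)^m$.

To round the other coefficients, consider the Laurent polynomials
\[z^eC_i(Y)\qquad\text{with}\quad 0\leq i<N,\ 0\leq e\leq2\quad\text{or}\quad i=N,\ 0\leq e\leq w-2\;,\]
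listed in lexicographic order of $(i,e)$. The lowest term of $z^eC_i(Y)$ is $(-1)^iz^{e-i}$, and its highest term is $z^{2i+e}$. Assign to it the exponent $-i$ if $e=0$ and the exponent $2i+e$ if $e>0$. Every integer in $[-N,2N+w-2]$ is assigned exactly once. Moreover, each member of the list has coefficient $\pm1$ at its assigned exponent, and all earlier members have coefficient $0$ there.

We go through the list backwards and add to $G$ a multiple of each member, with a real multiplier in $[0,6m)$. The multiplier is chosen to make the coefficient at the assigned exponent an integer that is congruent modulo $6m$ to the corresponding coefficient of $z^{-N}(z-2)^m$. Subsequent steps do not change this coefficient. Let $\Delta$ be the sum of everything added. Then $H=z^N(G+\Delta)$ is a monic integer polynomial of degree $m$, it satisfies the congruence, and its roots sum to $2m$. It remains to find $m+1$ positive points at which $H$ alternates in sign.

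We have $Y(0.1)=-3.87$, $Y(0.5)=2.05$, $Y(3)=-61/30$, and $Y(5)=2.5$. So $Y$ crosses the interval $[-2,2]$ three times, and there are points $\xi_0<\ldots<\xi_{3N}$ in $[0.1,5]$ with $Y(\xi_j)=-2\cos(j\pi/N)$. At $\xi_j$, we have $C_N(Y)=2(-1)^{N-j}$ and $|C_i(Y)|\leq2$ for all $i$. Hence $|\Delta(\xi_j)|=O(m^2)$, whereas $|G(\xi_j)|=\Omega(m^w)$. For large $m$, the sign of $H(\xi_j)$ is therefore that of $G(\xi_j)$, namely $(-1)^{w+N-j}$. In particular, it is $(-1)^w$ at $\xi_{3N}$.

Now let $\eta_j=(j+\frac12)\lambda$ for $j\in[w]$. For large $m$, we have $\eta_j>5$ and $Y(\eta_j)\geq2$, so $1\leq C_i(Y)\leq C_N(Y)$ at $\eta_j$ for all $i\leq N$. The members of the list with $i<N$ contribute $O(m^4)\,C_N(Y)$ to $|\Delta(\eta_j)|$, and those with $i=N$ contribute $O(m^{w-1})\,C_N(Y)$. On the other hand, $|G(\eta_j)|\geq(\lambda/2)^wC_N(Y)$. Since $w\geq5$, the sign of $H(\eta_j)$ is that of $W(\eta_j)$, namely $(-1)^{w-j}$.

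Thus $H$ alternates in sign along the $3N+w+1=m+1$ points $\xi_0,\ldots,\xi_{3N},\eta_1,\ldots,\eta_w$.
\end{proof}

We index $3m$ variables by the cyclic group $\Z_{3m}$ and call the $m$ sets $\{i,i+m,i+2m\}$ {\em blocks}. A {\em pattern} is a subset of $\Z_{3m}$ that meets every block at most once. There are $T_j=3^j\binom mj$ patterns of size $j$, and $\Z_{3m}$ acts on them by translation.

\begin{lemma}\label{lem:orbits}
For $j\in[m]$, at least $T_j/2$ patterns of size $j$ lie in orbits of size $3m$.
\end{lemma}
\begin{proof}
A pattern in a shorter orbit is a union of cosets of the subgroup of order $\ell$, for some prime $\ell$ that divides $j$ and $3m$. Fix $\ell$ and the set of $j$ blocks that the pattern meets. Choosing one of the three elements of the first block not yet covered determines a coset, and $j/\ell$ such choices determine the pattern. So each $\ell$ accounts for at most $3^{j/2}\binom mj$ patterns. At most $j/2$ primes divide $j$, and $j\leq3^{j/2}$.
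\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Let $d=2m$. For $x\in\{-1,1\}^{\Z_{3m}}$, put
\[I(x)=\{i\in\Z_{3m}\mid x_i=1,\ x_{i+m}=-1\}\;.\]
This set misses each block whose three variables are equal, and it meets every other block exactly once. So $I(x)$ is a pattern. By~(\ref{eqn:seed}), each of the four outcomes in a block has an indicator of degree $2$. Hence every function of $I(x)$ has degree at most $2m$. With $u=(1-r^2)/4$, a given pattern of size $j$ has probability $u^j(1-3u)^{m-j}$ under $\mu_r$.

Let $z_1,\ldots,z_m$ be the roots of the polynomial $H$ from Lemma~\ref{lem:trace}, and let $e_j$ be the $j$-th elementary symmetric function of $z_1+1,\ldots,z_m+1$. These numbers are positive with mean $3$, so Maclaurin's inequality gives $0<e_j\leq T_j$. Since $H(z-1)\equiv(z-3)^m\pmod{6m}$, each $e_j$ is an integer congruent to $T_j$ modulo $6m$. Therefore $N_j=(T_j-e_j)/2$ is a multiple of $3m$ with $0\leq N_j<T_j/2$, and $N_0=0$. By Lemma~\ref{lem:orbits}, we can mark exactly $N_j$ patterns of size $j$, for every $j$, so that the marked patterns form a union of orbits.

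Define $f(x)=(-1)^{|I(x)|}$ if $I(x)$ is unmarked and $f(x)=-(-1)^{|I(x)|}$ if it is marked. Then $f$ is invariant under cyclic shifts of the variables, and
\[\E_r[f]=\sum_{j=0}^m(-1)^je_j\,u^j(1-3u)^{m-j}=\prod_{i=1}^m(1-4u-z_iu)=\prod_{i=1}^m\Bigl(r^2-\frac{z_i}{4}(1-r^2)\Bigr)\;.\]
This polynomial has the $d$ different roots $\pm\sqrt{z_i/(z_i+4)}$ in $(-1,1)$, so $\deg(f)=d$. By Rolle's theorem, its derivative $\sum_i(\partial_if)(r,\ldots,r)$ has $d-1$ different roots in $(-1,1)$. By the cyclic symmetry, all $3m$ summands are equal. Hence (\ref{eqn:fourier}) shows that these $d-1$ biases are critical. Together with~(\ref{eqn:AM}), this gives $L(d,d-1)=2$.
\end{proof}

\section{Juntas Have Smaller Level}\label{sec:juntas}

Beyond bounding the degree, the number of variables limits how fast the polynomials $Q_i$ can grow in the complex plane. The next lemma turns such a growth bound into a bound on the number of non-negative roots.

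\begin{lemma}\label{lem:mahler}
Let $\omega(z)=2+(|z|+|z+4|)/2$, and let $G\in\Z[z]$ be nonzero with $|G(z)|\leq\omega(z)^K$ for all $z\in\mathbb C$, where $K\geq0$. Let $b$ be the multiplicity of $0$ as a root of $G$, and let $b'$ be the number of positive roots, counted with multiplicity. Then $6^b\,7^{b'}\leq6.27^K$.
\end{lemma}
\begin{proof}
Let $c$ be the leading coefficient of $G$, and define
\[\mathcal M=|c|^7\prod_{G(\alpha)=0}\max\bigl(|\alpha+6|^7,|\alpha|\bigr)\;,\]
where roots are repeated according to multiplicity. Write $G=z^bG_0$. Then
\[\mathcal M=6^{7b}\,|c|^6\,|G_0(0)|\prod_{G_0(\alpha)=0}\max\Bigl(\frac{|\alpha+6|^7}{|\alpha|},1\Bigr)\geq6^{7b}\,7^{7b'}\;,\]
because $c$ and $G_0(0)$ are nonzero integers and $(\alpha+6)^7\geq7^7\alpha$ for $\alpha>0$ by the AM--GM inequality.

For an upper bound, recall Jensen's formula: $\ln\max(|v|,|v'|)$ is the average of $\ln|v-\zeta v'|$ over the unit circle $|\zeta|=1$. Let $\beta_1,\ldots,\beta_7$ be the roots of the monic polynomial $(z+6)^7-\zeta z$. Then $\ln\mathcal M$ is the average over $\zeta$ of
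\[\ln\Bigl(|c|^7\prod_{G(\alpha)=0}|(\alpha+6)^7-\zeta\alpha|\Bigr)=\sum_{j=1}^7\ln|G(\beta_j)|\leq K\sum_{j=1}^7\ln\omega(\beta_j)\;.\]
Fix $\zeta$, and let $\rho$ be the mean of the seven numbers $|\beta_j+6|^2$. The $\beta_j$ have mean $-6$. So the mean of $|\beta_j|^2$ is $36+\rho$, and the mean of $|\beta_j+4|^2$ is $4+\rho$. Since $|\beta_j+6|^2=|\beta_j|^{2/7}$, concavity gives $\rho^7\leq36+\rho$. As $1.7^7>41$, this forces $\rho<1.7$. By the Cauchy--Schwarz inequality, the mean of $\omega(\beta_j)$ is at most
\[2+\tfrac12\bigl(\sqrt{37.7}+\sqrt{5.7}\bigr)<6.27\;.\]
The AM--GM inequality now gives $\mathcal M\leq6.27^{7K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:juntas}]
For the upper bound, let $f$ be a non-constant function of $k$ variables. Let $R=\{r_1,\ldots,r_t\}$, $s=\lev(f,R)-1$, and $K=k-1$. By Lemma~\ref{lem:roots}, some $Q=Q_i$ is nonzero, and it is divisible by $\prod_j(p-p_j)^s$, where $p_j=(1+r_j)/2$. Each of the $2^K$ assignments to the variables other than $x_i$ contributes to $Q$ either $0$ or a term $\pm p^a(1-p)^{K-a}$, where $a$ is its number of ones. Hence
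\[|Q(p)|\leq(|p|+|1-p|)^K\qquad\text{for all }p\in\mathbb C\;.\]

The product $Q(p)Q(1-p)$ is invariant under $p\mapsto1-p$. It therefore equals $H(u)$, where $u=p(1-p)$ and $H$ is a nonzero integer polynomial of degree at most $K$. Since $(p-p_j)(1-p-p_j)=u-p_j(1-p_j)$, the polynomial $H$ is divisible by $\prod_j(u-p_j(1-p_j))^s$. Let
\[G(z)=(z+4)^K\,H\Bigl(\frac1{z+4}\Bigr)\in\Z[z]\;.\]
Then $G$ is divisible by $\prod_j(z-z_j)^s$, where $z_j=4r_j^2/(1-r_j^2)\geq0$. The $z_j$ need not be different, but at most one of them is zero. The parallelogram law gives
\[(|p|+|1-p|)^2=\tfrac12(1+|1-4u|)+2|u|\;,\]
and for $u=1/(z+4)$, the right-hand side is $\omega(z)/|z+4|$. So $|G(z)|\leq\omega(z)^K$ for $z\neq-4$, and by continuity for all $z$. Lemma~\ref{lem:mahler} yields
\[(6\cdot7^{t-1})^s\leq6.27^{k-1}\;.\]
The bound follows since $\log_76.27<0.944$ and $\log_7(7/6)<0.08$. The two special cases in the theorem follow by taking $s\geq1$ and $t\geq2$, respectively.

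For the lower bound, apply Lemma~\ref{lem:doubling} to the function $x_4\cdot g(x_1,x_2,x_3)$, with $g$ as in~(\ref{eqn:seed}), and the one-point set $B=\{(1,1,-1,-1)\}$. Here
\[y(r)=\frac{8r(3r^2-1)}{(1-r^2)^2}\;.\]
This tends to $\pm\infty$ as $r\ra\pm1$, and $y(-1/3)=9/4=-y(1/3)$. So $y$ takes every value in $(-2,2)$ at least three times on $(-1,1)$. The product of Chebyshev polynomials in Lemma~\ref{lem:doubling} has $N$ different roots in $(-2,2)$. Thus $g_N$ has $4N$ variables and is balanced at $3N$ or more biases. Take $N=\lceil t/3\rceil$ and apply Lemma~\ref{lem:product} with $s=\lfloor k/(4N)\rfloor$. (If $s=0$, there is nothing to prove.)
\end{proof}

\section{Further Results and Open Problems}\label{sec:further}

\subsection{Consequences for Learning}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
(a) We use the algorithm of~\cite{AM08} in SQ form. A Boolean function of degree at most $d$ has at most $d2^d$ relevant variables~\cite{NS94}. We maintain a set $V$ of relevant variables, which is initially empty. For every assignment $\rho$ to $V$, every $r\in R$, and every $S\subseteq[n]\setminus V$ with $|S|\leq L(d,t)$, we query
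\[\psi(x,y)=y\cdot\ind[x_V=\rho]\cdot\prod_{i\in S}\frac{x_i-r}{2}\;.\]
The expectation is a positive multiple of the $r$-biased coefficient at $S$ of the restriction $f|_\rho$. Up to renaming variables, there are only finitely many possibilities for $(f,V,\rho,S,r)$, independently of $n$. Let $\tau$ be a third of the smallest nonzero absolute value that the expectation can take. Then each answer reveals whether the expectation is zero, and if not, its sign.

If a nonempty $S$ has a nonzero coefficient, we add it to $V$ and repeat. Otherwise, every $f|_\rho$ is constant by the definition of $L(d,t)$, and the queries with $S=\emptyset$ give the truth table. There are at most $d2^d+1$ rounds of $O(n^{L(d,t)})$ queries each. The same proof works for juntas.

(b) Let $g$ be the function of Theorem~\ref{thm:floor}, on $\kappa$ variables, and let $s=\lfloor d/t\rfloor$. Form $\lfloor n/\kappa\rfloor$ disjoint blocks of $\kappa$ variables. For a set $T$ of $s$ blocks, let $f_T$ be the product of the copies of $g$ on these blocks. These $M=\binom{\lfloor n/\kappa\rfloor}{s}$ functions have degree at most $d$. They are orthonormal under each of the $t$ distributions, because $g$ is balanced.

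Write a query as $\psi(x,y)=\psi_0(x)+y\psi_1(x)$, where $|\psi_1|\leq1$. The oracle answers $\E_r[\psi_0]$ whenever this is permitted. By Bessel's inequality, it is permitted for all but at most $\tau^{-2}$ of the targets $f_T$. Fix the random choices of a learner that makes at most $q$ queries, and consider the run in which every answer is $\E_r[\psi_0]$. This is the actual run for all but $q\tau^{-2}$ targets. Its hypothesis has correlation at least $1/2$ with at most four targets, again by Bessel's inequality. Averaging over $T$ and the random choices gives $q\tau^{-2}+4\geq2M/3$, so $q=\Omega(\tau^2n^s)$. For juntas, use the function $g_N$ from the proof of Theorem~\ref{thm:juntas} and $s=\lfloor k/(4N)\rfloor$.
\end{proof}

The same construction says something about learners outside the SQ model. Let $(y,h(y))$ be a uniformly distributed example of an $s$-junta $h$. Replace each bit $y_i$ by a block drawn from $\mu_r$, conditioned on $g$ taking the value $y_i$. Since $g$ is balanced, the result is an $r$-biased example of the composition of $h$ with copies of $g$, which has degree at most $st$. Up to the precision of this sampling, exactly learning degree-$d$ functions from the $t$ oracles of Theorem~\ref{thm:floor} is thus at least as hard as learning $\lfloor d/t\rfloor$-juntas under the uniform distribution.

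\subsection{Open Problems}

The main quantity left open is the constant for juntas. Does $t\cdot J(k,t)/k$ converge when $t$ and $k/t$ both tend to infinity, and where in $[0.75,0.944]$ is the limit? Lemma~\ref{lem:mahler} uses only that two coefficients are nonzero integers, so further auxiliary polynomials should lower the upper bound.

For the degree, it remains to locate the transition between Theorems~\ref{thm:exact} and~\ref{thm:critical}. For fixed $s\geq2$, are there arbitrarily large $t$ with $L(st+1,t)=s+1$? We also do not know whether Theorem~\ref{thm:critical} extends to large odd degrees.

\end{document}
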